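\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wk}[1]{|#1|_{\mathrm{w}}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Two-term large-time expansion of the value function without dissipativity: semilinear systems in Hilbert spaces and nonlinear waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
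Let $v(T,x,z)$ be the optimal cost of steering a semilinear system in a Hilbert space from $x$ to $z$ in time $T$, with unconstrained controls. We assume that the nonlinearity is regular and compact, that the linearized systems are exactly controllable, uniformly on bounded sets, and that the cost is regular, coercive and strongly convex up to a compact term. We prove that, as $T\to+\infty$, either $v(T,x,z)/T\to+\infty$ or $v(T,x,z)=T\bar v+h+\mathrm{o}(1)$, where $h$ is the least sum of a forward and a backward stabilization cost over a compact turnpike set. No dissipativity, smallness, smoothing effect or global controllability is required. The result covers $H^1$ tracking of an arbitrary target by the focusing or defocusing cubic wave equation in dimension at most three, under the multiplier condition on the control region. A vibrating string shows that convexity in the control alone is not enough.
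\end{abstract}

\section{Introduction}

The behavior of a value function over long horizons is a classical subject in the theory of Hamilton--Jacobi equations. For controllable problems on a compact state space, the value function differs from a linear function of time by a bounded amount (\cite{Lei}, \cite{AL}). Whether this difference has a limit is a finer question. Fathi \cite{Fathi} proved that it does for Tonelli Lagrangians on compact manifolds; see \cite{BS}, \cite{DS} for other approaches and extensions. In infinite dimension, convergence has been obtained on compact spaces of probability measures (\cite{CM}, \cite{BZ}) and for systems driven by noise (\cite{HMR}). It can fail when the state space is not compact (\cite{BZ}).

\medskip
Optimal control theory reaches the same question through the \emph{turnpike property}: over a long horizon, optimal trajectories spend most of their time near an optimal steady state (see the survey \cite{TZs}). The property is well understood for linear quadratic (LQ) problems, including wave equations (\cite{PZ}). For nonlinear problems it has been derived locally (\cite{TZ}, \cite{TZZ}), for small targets (see \cite{TZeZ} and its references), or from a strict form of Willems' \emph{dissipativity} (\cite{Wil}, \cite{TZh}). For semilinear waves, \cite{EGPZ} treats globally Lipschitz nonlinearities and targets that are themselves steady states.

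\medskip
The turnpike property suggests the expansion
\begin{equation}\label{eq:old}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)+\mathrm{o}(1),
\end{equation}
where $\bar v$ is the optimal static cost, and $v_f$, $v_b$ are the costs of reaching the turnpike from $x$ and of leaving it for $z$. Expansions of this type were proved for LQ problems in \cite{EKPZ} and \cite{ATZlq}, the latter also in infinite dimension, and \cite{EKPZ} indicates an extension to nonlinear problems with small targets. A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} proved \eqref{eq:old} for strictly dissipative nonlinear problems in finite dimension. They left the nonlinear infinite-dimensional case open, and they singled out dissipativity as the hypothesis that is hard to verify. That hypothesis can also be false, since an oscillation may be cheaper than every steady state (see Remark~\ref{rem:nondiss}).

\medskip
In this paper we treat the infinite-dimensional case without dissipativity, for semilinear systems with unconstrained controls. We assume that the nonlinearity is regular and compact, that the linearized systems are exactly controllable, and that the cost is regular, coercive and strongly convex up to a compact term. Theorem~\ref{thm:main} states that, unless $v(T,x,z)/T\to+\infty$,
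\begin{equation}\label{eq:new}
v(T,x,z)=T\bar v+\min_{a\in\cA}\big(v_f(x,a)+v_b(z,a)\big)+\mathrm{o}(1).
\end{equation}
Here $\bar v$ is the value of a periodic problem, and $\cA$ is a compact set near which optimal trajectories spend all but a bounded amount of time. Under strict dissipativity at a steady state through which $x$ can be joined to $z$, the set $\cA$ is a point and \eqref{eq:new} reduces to \eqref{eq:old}.

The system need not be globally controllable, and its solutions may blow up. Our main application (Theorem~\ref{thm:wave}) is $H^1$ tracking for $q_{tt}-\Delta q+f(q)=\mathbf 1_\omega u$ in dimension at most three, where $\omega$ satisfies the multiplier condition and $f$ is at most cubic, of either sign. The target may be of any size.

\medskip
Proofs of Fathi's theorem such as that of \cite{DS} use two facts: minimizers are recurrent, by compactness, and they can be slightly slowed down at small cost. Neither is available a priori for a wave equation. Bounded sets of the energy space are not compact, nothing is smoothed, and reparametrizing time in a finite-energy solution loses a derivative. We recover both facts from optimality. The central estimate (Lemma~\ref{lem:key}) says that two long, almost optimal trajectories that are close in a weak norm are close in the norm of the state space. The difficulty is real: without our convexity assumption the expansion fails for a linear vibrating string, even though the cost is quadratic in the control (Proposition~\ref{prop:fail}).

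\section{Setting of the problem}

Let $X$ and $U$ be real Hilbert spaces. Let $A$ generate a strongly continuous semigroup on $X$, with extrapolation space $X_{-1}$, and let $B\in L(U,X_{-1})$ be an admissible control operator (see \cite{TW}). For instance, $B$ may be \emph{bounded}, that is, $B\in L(U,X)$. Let $F:X\to X$ be of class $C^1$ and let $f^0:X\times U\to[0,+\infty)$ be continuous.

A \emph{trajectory} on a compact interval $I$ is a pair $\gamma=(y,u)\in C(I;X)\times L^2(I;U)$ that solves
\begin{equation}\label{eq:sys}
\dot y=Ay+F(y)+Bu
\end{equation}
in the mild sense. Its cost is $J(\gamma)=\int_If^0(y,u)\,dt$. Trajectories can be translated in time, restricted and concatenated. The value function is
\begin{equation}\label{eq:value}
v(T,x,z):=\inf\{J(\gamma)\mid \gamma\text{ is a trajectory on }[0,T],\ y(0)=x,\ y(T)=z\},
\end{equation}
with $\inf\emptyset=+\infty$. We do not assume that the infimum is attained. A trajectory on $[t_0,t_1]$ is \emph{$\epsilon$-optimal} if its cost is at most $v(t_1-t_0,y(t_0),y(t_1))+\epsilon$. Its restrictions are then $\epsilon$-optimal too.

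\medskip
Fix $x,z\in X$. Let $\cR$ be the set of states that lie on some trajectory from $x$ to $z$. An \emph{arc} is a trajectory whose two end states belong to $\cR$; all its states then belong to $\cR$. A \emph{loop} is an arc of positive duration whose end states coincide. A steady state in $\cR$ gives loops of every duration. We set
\begin{equation}\label{eq:vbar}
\bar v:=\liminf_{T\to+\infty}\frac{v(T,x,z)}{T}\in[0,+\infty].
\end{equation}
A loop can be inserted any number of times in a suitable trajectory from $x$ to $z$. Hence
\begin{equation}\label{eq:loop}
J(\gamma)\ge \ell\,\bar v\qquad\text{for every loop $\gamma$ of duration $\ell$.}
\end{equation}
When $\bar v$ is finite, we define the \emph{shifted cost} of a trajectory by
\[
W(\gamma):=\int_I w(y,u)\,dt,\qquad w:=f^0-\bar v,
\]
and the \emph{turnpike set} by
\begin{equation}\label{eq:aubry}
\cA:=\Big\{a\in\cR\ \Big|\ \liminf_{T\to+\infty}\big(v(T,a,a)-T\bar v\big)=0\Big\}.
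\end{equation}
For $a\in\cA$, the forward and backward costs are
\begin{equation}\label{eq:vfvb}
v_f(x,a):=\inf_{T>0}\big(v(T,x,a)-T\bar v\big),\qquad
v_b(z,a):=\inf_{T>0}\big(v(T,a,z)-T\bar v\big).
\end{equation}
Remark~\ref{rem:diss} identifies them with the values of two infinite-horizon stabilization problems. In general $\cR$, $\bar v$ and $\cA$ depend on the pair $(x,z)$.

\begin{remark}\label{rem:loops}
By \eqref{eq:loop}, $W\ge0$ on loops. Since loops can be repeated, a state $a\in\cR$ belongs to $\cA$ if and only if there are loops at $a$ of duration at least $1$ and of arbitrarily small shifted cost.
\end{remark}

\section{Assumptions}

We fix a time $\tau>0$ and a \emph{weak norm} on $X$, meaning a norm $\wk{\cdot}$ for which the bounded subsets of $X$ are totally bounded. After multiplying it by a constant, we have $\wk{a}\le\|a\|$.

A \emph{path} on $I$ is a pair $\gamma=(y,u)\in C(I;X)\times L^2(I;U)$ such that $\dot y=Ay+Bu+g_\gamma$ for some $g_\gamma\in L^2(I;X)$, which is then unique. Its \emph{defect} is $E(\gamma):=g_\gamma-F(y)$, so that trajectories are the paths with zero defect. We set
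\[
\|\gamma\|_I:=\max_I\|y\|+\|u\|_{L^2(I;U)}+\|g_\gamma\|_{L^2(I;X)},\qquad [\gamma]_I:=\max_I\wk{y},
\]
and we omit $I$ when $I=[0,\tau]$. Let $\cY$ be the space of paths on $[0,\tau]$ and $\cY_R$ its closed ball of radius $R$. The map $\gamma\mapsto(y(0),u,g_\gamma)$ is an isomorphism of $\cY$ onto a Hilbert space. Below, $R>0$ is arbitrary and $C_R\ge1$ is a constant depending on $R$.

\medskip
\noindent\textit{\textbf{Global assumptions}}

\medskip
\noindent $(A_1)$ (\textit{Regularity, and compactness of the nonlinearity}). The functional $J$ is of class $C^1$ on $\cY$, and its derivative is Lipschitz on bounded sets. For all $\gamma_1,\gamma_2\in\cY_R$ and all $\zeta\in\cY$, with respective states $y_1$, $y_2$, $\xi$,
\begin{align*}
\|DF(y_1)\xi\|_{L^2(0,\tau;X)}&\le C_R[\zeta],\\
\|(DF(y_1)-DF(y_2))\xi\|_{L^2(0,\tau;X)}&\le C_R[\gamma_1-\gamma_2]\,[\zeta].
\end{align*}

\noindent $(A_2)$ (\textit{Coercivity}). For every $M>0$, the trajectories on $[0,\tau]$ of cost at most $M$ form a bounded subset of $\cY$.

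\medskip
\noindent $(A_3)$ (\textit{Convexity up to a compact term}). For all trajectories $\gamma_1,\gamma_2\in\cY_R$,
\[
J(\gamma_1)+J(\gamma_2)-2J\Big(\frac{\gamma_1+\gamma_2}{2}\Big)\ge \frac1{C_R}\|\gamma_1-\gamma_2\|^2-C_R[\gamma_1-\gamma_2]^2 .
\]

\noindent\textit{\textbf{Local assumption}}

\medskip
\noindent $(A_4)$ (\textit{Exact controllability of the linearized systems}). For every trajectory $(y,u)\in\cY_R$, all $a,b\in X$ and every $e\in L^2(0,\tau;X)$, there is a path $\zeta=(\xi,\upsilon)$ such that
\[
\dot\xi=A\xi+DF(y)\xi+B\upsilon+e,\qquad \xi(0)=a,\qquad \xi(\tau)=b,
\]
and $\|\zeta\|\le C_R\big(\|a\|+\|b\|+\|e\|_{L^2(0,\tau;X)}\big)$.

\section{Comments}

All four assumptions concern the fixed interval $[0,\tau]$, and none of them mentions optimal trajectories. Bounds on optimal states and costs that are uniform in $T$, which are hypotheses in \cite{ATZ}, are proved here in Lemma~\ref{lem:bounds} and Theorem~\ref{thm:main}.

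\medskip
Assumption $(A_3)$ is a G\aa rding inequality, and it plays the role of the strict Legendre condition. The constant in front of the compact term is arbitrary, so the problem may be far from convex. In finite dimension one can take $\wk{\cdot}=\|\cdot\|$. Then $(A_1)$ and $(A_3)$ hold whenever $f^0(y,u)=G(y)+\|u\|^2$ with $F$ and $G$ of class $C^2$.

\medskip
Assumption $(A_4)$ replaces the Kalman condition at the turnpike. We impose it along all trajectories because the turnpike is not known in advance. It does not imply global controllability: for a focusing wave equation with localized control, some states blow up before any control can influence them. Note that \cite{ATZ} allows control constraints and a general dependence of the dynamics on $u$. Our theorem therefore does not contain the finite-dimensional result proved there.

\medskip
Several tools below are borrowed. The set \eqref{eq:aubry} and the costs \eqref{eq:vfvb} are the analogues of the Aubry set and of the Ma\~n\'e potential of weak KAM theory, where the minimum in \eqref{eq:new} is a familiar formula (see \cite{DS}). Lemma~\ref{lem:local} rests on the Lyusternik--Graves iteration, and its exchange of end states is modeled on Mather's crossing argument \cite{Mather}. Lemma~\ref{lem:key} uses the hole-filling device of elliptic regularity theory. It resembles the stabilizability estimates for damped waves in \cite{CL}, with optimality in place of damping.

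\section{Main result}

\begin{theorem}\label{thm:main}
Assume $(A_1)$--$(A_4)$ and let $x,z\in X$. Then
\begin{equation}\label{eq:periodic}
\bar v=\inf\{J(\gamma)/\ell\mid \gamma\text{ is a loop of duration }\ell>0\}.
\end{equation}
In particular, $v(T,x,z)/T\to+\infty$ if there is no loop. If there is a loop, the following statements hold.
\begin{enumerate}
\item[(a)] The set $\cA$ is nonempty and compact in $X$. If $B$ is bounded, then $\cA$ is a bounded subset of $D(A)$.
\item[(b)] As $T\to+\infty$,
\[
v(T,x,z)=T\bar v+\min_{a\in\cA}\big(v_f(x,a)+v_b(z,a)\big)+\mathrm{o}(1),
\]
the minimum being finite, and $v(T+1,x,z)-v(T,x,z)=\bar v+\mathrm{O}(T^{-1/2})$.
\item[(c)] For every $\rho>0$ there are $\epsilon>0$ and $C>0$ such that, for every $T>0$, every $\epsilon$-optimal trajectory from $x$ to $z$ on $[0,T]$ satisfies
\[
\operatorname{meas}\{t\in[0,T]\mid \dist_X(y(t),\cA)>\rho\}\le C .
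\]
\end{enumerate}
Finally, as $(x,z)$ ranges over $X\times X$, the number $\bar v$ takes only finitely many values in each bounded interval.
\end{theorem}

We rescale time so that $\tau=1$. A \emph{block} is a trajectory of duration $1$. A trajectory of duration at least $1$ is \emph{$R$-bounded} if $\|\gamma\|_I\le R$ for every subinterval $I$ of length $1$. By $(A_1)$, the maps $J$ and $E:\cY\to L^2(0,1;X)$, together with their derivatives, are Lipschitz on bounded sets.

\subsection{Preliminary lemmas}

We use the following form of Ehrling's lemma. Let $N_1$, $N_2$ be continuous seminorms on a Hilbert space. Suppose that bounded sets are totally bounded for $N_1$, and that $N_1$ vanishes wherever $N_2$ does. Then for every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:ehr}
N_1(a)\le\epsilon\|a\|+C_\epsilon N_2(a)\qquad\text{for all }a.
\end{equation}
Otherwise there are unit vectors $a_n$ with $N_1(a_n)>\epsilon+nN_2(a_n)$, and a weak limit point $a$ satisfies $N_2(a)=0$ and $N_1(a)\ge\epsilon$.

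\begin{lemma}\label{lem:compact}
The states of the paths in $\cY_R$ are equicontinuous for $\wk{\cdot}$, and $\cY_R$ is totally bounded for $[\,\cdot\,]$. For every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:ehr2}
[\gamma]\le\epsilon\|\gamma\|+C_\epsilon\|y\|_{L^2(0,1;X_{-1})}\qquad\text{for all }\gamma=(y,u)\in\cY.
\end{equation}
\end{lemma}

\begin{proof}
The equation gives $\|\dot y\|_{L^2(0,1;X_{-1})}\le C\|\gamma\|$. By \eqref{eq:ehr} in $X$,
\[
\wk{y(t)-y(t')}\le 2R\epsilon+C_\epsilon CR\,|t-t'|^{1/2}\qquad\text{for }\gamma\in\cY_R.
\]
This proves equicontinuity, and total boundedness follows from Ascoli's theorem. Then \eqref{eq:ehr2} is \eqref{eq:ehr} in $\cY$.
\end{proof}

In the next lemma, displacements have to be small in the weak norm only.

\begin{lemma}\label{lem:local}
For every $R>0$ there are $\eta\in(0,R]$ and $L\ge1$ with the following properties. Let $\gamma_1,\gamma_2\in\cY_R$ be trajectories, and let $d:=\|\gamma_1-\gamma_2\|$.
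\begin{enumerate}
\item[(i)] If $\|a\|,\|b\|\le2R$ and $\wk a,\wk b\le\eta$, there is a block $\alpha$ from $y_1(0)+a$ to $y_1(1)+b$ with
\[
\|\alpha-\gamma_1\|+|J(\alpha)-J(\gamma_1)|\le L(\|a\|+\|b\|).
\]
\item[(ii)] Suppose that $[\gamma_1-\gamma_2]\le\eta$. Let $a=\theta_0(y_2-y_1)(0)$ and $b=\theta_1(y_2-y_1)(1)$, with $\theta_0,\theta_1\in[0,1]$. Then
\begin{multline*}
v\big(1,y_1(0)+a,y_1(1)+b\big)+v\big(1,y_2(0)-a,y_2(1)-b\big)\\
\le J(\gamma_1)+J(\gamma_2)+Ld^2 .
\end{multline*}
\item[(iii)] Suppose that $[\gamma_1-\gamma_2]\le\eta$, and let $m=(y_1+y_2)/2$. Then
\[
2v\big(1,m(0),m(1)\big)\le J(\gamma_1)+J(\gamma_2)-\frac{d^2}{L}+L[\gamma_1-\gamma_2]^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show how to remove a small defect. Given $R'$, there is $\eta_0>0$ with the following property. Let $\gamma=(y,u)\in\cY_{R'}$ be a trajectory, and let $\beta\in\cY_{R'}$ satisfy $[\beta-\gamma]\le\eta_0$ and $\|E(\beta)\|\le\eta_0$. Then there is a trajectory $\hat\beta$ with the same end states as $\beta$ such that
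\begin{equation}\label{eq:corr}
\|\hat\beta-\beta\|\le2C_{R'}\|E(\beta)\| .
\end{equation}
To see this, set $\beta_0=\beta$ and $\beta_{n+1}=\beta_n+\zeta_n$, where $\zeta_n$ is given by $(A_4)$ along $\gamma$, with $a=b=0$ and $e=-E(\beta_n)$. Denoting by $\tilde y_n$ and $\xi_n$ the states of $\beta_n$ and $\zeta_n$, we have
\[
E(\beta_{n+1})=\int_0^1\big(DF(y)-DF(\tilde y_n+s\xi_n)\big)\xi_n\,ds .
\]
Suppose that $\|E(\beta_k)\|\le2^{-k}\|E(\beta)\|$ for $k\le n$. Then $\|\beta_n+s\zeta_n-\beta\|\le2C_{R'}\eta_0$, which is at most $1$ if $\eta_0$ is small. By $(A_1)$,
\[
\|E(\beta_{n+1})\|\le C_{R'+1}(1+2C_{R'})\eta_0\,C_{R'}\|E(\beta_n)\|\le\tfrac12\|E(\beta_n)\|,
\]
again if $\eta_0$ is small. So $\beta_n$ converges to a trajectory satisfying \eqref{eq:corr}.

\smallskip
(i) Fix once and for all a trajectory $(y_*,u_*)\in\cY$. By $(A_4)$, and because a surjective bounded operator between Hilbert spaces has a bounded right inverse, there is a bounded linear map $\Lambda:X\times X\to\cY$ such that $\zeta=\Lambda(a,b)$ has end states $a$, $b$ and satisfies $g_\zeta=DF(y_*)\xi$, where $\xi$ is its state. The path $\beta=\gamma_1+\zeta$ has the required end states and lies in a ball whose radius depends only on $R$. By $(A_1)$,
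\[
\|E(\beta)\|=\|DF(y_*)\xi+F(y_1)-F(y_1+\xi)\|\le C[\zeta].
\]
Lemma~\ref{lem:compact} allows us to apply \eqref{eq:ehr} in $X\times X$ with $N_1=[\Lambda\,\cdot\,]$. This gives $[\zeta]\le4R\epsilon+2C_\epsilon\eta$. Choosing first $\epsilon$ and then $\eta$ small, we can apply \eqref{eq:corr}. Since $[\zeta]\le\|\zeta\|\le C(\|a\|+\|b\|)$, the block $\alpha=\hat\beta$ has the stated properties.

\smallskip
(ii) We have $\|a\|,\|b\|\le d\le2R$ and $\wk a,\wk b\le\eta$. Take $\alpha$ from (i), and set $\beta=\gamma_1+\gamma_2-\alpha$. This path joins $y_2(0)-a$ to $y_2(1)-b$. The four paths are within distance $Cd$ of each other and $\alpha+\beta=\gamma_1+\gamma_2$, so first-order terms cancel in Taylor's formula:
\begin{gather*}
\|E(\beta)\|=\|E(\alpha)+E(\beta)-E(\gamma_1)-E(\gamma_2)\|\le Cd^2,\\
J(\alpha)+J(\beta)\le J(\gamma_1)+J(\gamma_2)+Cd^2 .
\end{gather*}
If $d$ is smaller than some $d_0>0$ depending on $R$, then \eqref{eq:corr} applies, and the pair $\alpha,\hat\beta$ proves (ii). If $d\ge d_0$, we apply (i) to $\gamma_1$ and to $\gamma_2$ separately. The extra cost is at most $Cd\le Cd^2/d_0$.

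\smallskip
(iii) The path $\beta=(\gamma_1+\gamma_2)/2$ has defect $\frac12(F(y_1)+F(y_2))-F(m)$, whose norm is at most $C[\gamma_1-\gamma_2]^2$ by $(A_1)$. For small $\eta$, \eqref{eq:corr} gives $J(\hat\beta)\le J(\beta)+C[\gamma_1-\gamma_2]^2$. We conclude with $(A_3)$.
\end{proof}

We shall often apply (i) to the first or the last block of a longer trajectory, in the following form.
\begin{itemize}
\item[$(M)$] Either end state of an $R$-bounded trajectory can be moved by a vector $a$ with $\|a\|\le\eta$, keeping the duration and the other end state, at an extra cost of at most $L\|a\|$. If the duration is at least $2$, both ends can be moved.
\end{itemize}

For an integer $n\ge1$, let $\cT(R,n)$ be the set of $R$-bounded, $(1/n)$-optimal trajectories on $[-n,n+1]$.

\begin{lemma}\label{lem:key}
For every $R>0$ there is $C$ such that, for all $n\ge1$ and all $\gamma_1,\gamma_2\in\cT(R,n)$,
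\begin{equation}\label{eq:key}
\|\gamma_1-\gamma_2\|_{[0,1]}^2\le C\Big(\frac1n+\Theta^2\Big),
\end{equation}
where
\[
\Theta:=\max_{k\in\mathbb Z,\,|k|\le n}\ \min\Big([\gamma_1-\gamma_2]_{[k,k+1]},\ \|y_1-y_2\|_{L^2(k,k+1;X_{-1})}\Big).
\]
\end{lemma}

\begin{proof}
Set $d_k=\|\gamma_1-\gamma_2\|_{[k,k+1]}\le2R$ and $e_k=[\gamma_1-\gamma_2]_{[k,k+1]}$. By \eqref{eq:ehr2},
\begin{equation}\label{eq:ek}
e_k\le\epsilon d_k+C_\epsilon\Theta\qquad(|k|\le n).
\end{equation}
So there is $\Theta_0>0$, depending only on $R$, such that $\Theta\le\Theta_0$ implies $e_k\le\eta$ for all $|k|\le n$. We may assume that $\Theta\le\Theta_0$, since otherwise \eqref{eq:key} is trivial.

Let $S_j=\sum_{|k|\le j}d_k^2$, and let $0\le j<n$. On $[-j-1,j+2]$, compare each $\gamma_i$ with the trajectories that have the same end states and pass through $(y_1(k)+y_2(k))/2$ at the times $k=-j,\dots,j+1$. We add the two resulting inequalities. On the first and last blocks we use Lemma~\ref{lem:local}(ii), with $(\theta_0,\theta_1)=(0,\frac12)$ and $(\frac12,0)$ respectively. On the other blocks we use Lemma~\ref{lem:local}(iii). Since $\gamma_1$ and $\gamma_2$ are $(1/n)$-optimal, we obtain
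\[
-\frac2n\le L(S_{j+1}-S_j)-\frac{S_j}{L}+L\sum_{|k|\le j}e_k^2 .
\]
By \eqref{eq:ek}, $Le_k^2\le d_k^2/(2L)+C\Theta^2$. Hence, for some $K$ depending only on $R$,
\[
S_j\le K\Big(S_{j+1}-S_j+\frac1n+(2j+1)\Theta^2\Big).
\]
With $\vartheta=K/(K+1)<1$, this reads $S_j\le\vartheta\big(S_{j+1}+\frac1n+(2j+1)\Theta^2\big)$. Iterating from $j=0$ to $j=n-1$ gives
\[
d_0^2=S_0\le\vartheta^n\,4R^2(2n+1)+C\Big(\frac1n+\Theta^2\Big),
\]
which implies \eqref{eq:key}.
\end{proof}

Let $\cK(R,n)\subset\cY$ be the set of restrictions to $[0,1]$ of the elements of $\cT(R,n)$. These sets decrease as $n$ increases.

\begin{corollary}\label{cor:key}
Let $R>0$.
\begin{enumerate}
\item[(i)] For every $\rho>0$ there is $n$ such that $\cK(R,n)$ is covered by finitely many sets of diameter at most $\rho$ in $\cY$. Consequently, if $\gamma_j\in\cK(R,n_j)$ and $n_j\to+\infty$, then a subsequence of $(\gamma_j)$ converges in $\cY$.
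\item[(ii)] Let $0\le\delta\le1$, and let $\gamma$ be an $R$-bounded, $(1/n)$-optimal trajectory on $[-n,n+2]$. Then
\[
\|\gamma(\cdot+\delta)-\gamma\|_{[0,1]}^2\le C\Big(\frac1n+\delta^2\Big),
\]
where $C$ depends only on $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compact}, each set $\cT(R,n)$ is totally bounded for $[\,\cdot\,]_{[-n,n+1]}$. Together with \eqref{eq:key}, this gives the covering in (i). The sequence $(\gamma_j)$ is then totally bounded in $\cY$. For (ii), apply \eqref{eq:key} and note that
\[
\|y(\cdot+\delta)-y\|_{L^2(k,k+1;X_{-1})}\le\delta\,\|\dot y\|_{L^2(k,k+2;X_{-1})}\le CR\delta. \qedhere
\]
\end{proof}

In the next two lemmas, $x$ and $z$ are such that $\bar v<+\infty$. We set
\[
s(T):=v(T,x,z)-T\bar v,\qquad h:=\liminf_{T\to+\infty}s(T).
\]

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(i)] There is $C_0$ such that $W(\gamma)\ge-C_0$ for every arc $\gamma$.
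\item[(ii)] For every $M'$ there is $R$ such that every arc $\gamma$ of duration at least $1$ with $W(\gamma)\le M'$ is $R$-bounded.
\item[(iii)] The number $h$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $M\ge\bar v$, and call a block \emph{cheap} if its cost is at most $M+1$. By $(A_2)$, cheap blocks lie in some ball $\cY_{R_0}$. Partition the ball of radius $R_0$ of $X$ into $N$ cells of diameter at most $\eta$ for $\wk\cdot$, where $\eta$ is given by Lemma~\ref{lem:local} for $R_0$. The \emph{type} of a cheap block is the cell containing its initial state. By Lemma~\ref{lem:local}(i), there is $C_1$ with the following property. If two cheap blocks have the same type, then the initial state of either one is joined to the final state of the other by a block of cost at most $C_1$. We call such a block a \emph{bridge}.

\smallskip
(i) Let $\gamma$ be an arc on $[0,T]$, divided into blocks $[k,k+1]$ and a remainder of length less than $1$. Suppose that the blocks of indices $i<j$ are cheap and of the same type. A bridge from $y(j)$ to $y(i+1)$ closes $\gamma|_{[i+1,j]}$ into a loop. By \eqref{eq:loop}, $W(\gamma|_{[i+1,j]})\ge-C_1$. As $f^0\ge0$, it follows that
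\[
W(\gamma|_{[i,j+1]})\ge-C_1-2\bar v ,
\]
and this also holds for $i=j$. Now go through the blocks from left to right. A block that is not cheap has positive shifted cost. On meeting a cheap block, jump to the end of the last cheap block of the same type. There are at most $N$ jumps, so (i) holds with $C_0=N(C_1+2\bar v)+\bar v$.

\smallskip
(ii) By (i), the cost of $\gamma$ on any interval of length $1$ is at most $M'+2C_0+\bar v$. Apply $(A_2)$.

\smallskip
(iii) By (i), $h\ge-C_0$. For the upper bound, say that a type \emph{occurs} if it is the type of a cheap block that is an arc. For each such type, fix a reference trajectory from $x$ to $z$ containing a cheap block of that type.

By \eqref{eq:vbar}, there are trajectories $\gamma_j$ from $x$ to $z$, of durations $T_j\to+\infty$, with $W(\gamma_j)=\mathrm{o}(T_j)$. At most $J(\gamma_j)/(M+1)$ of the blocks $[k,k+1]$ fail to be cheap. So at least $T_j/(2M+2)$ of them are cheap when $j$ is large. Fix $n$, and mark the initial time of every $n$-th cheap block. The number of arcs between consecutive marks grows linearly with $T_j$, while their shifted costs add up to at most $W(\gamma_j)+2C_0=\mathrm{o}(T_j)$. For large $j$, one of these arcs therefore satisfies $W\le1$.

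This arc lasts at least $n$, begins with a cheap block, and is followed by a cheap block. We build a new trajectory from it. Follow the reference trajectory of the first type from $x$ to the start of its distinguished block, and take a bridge to the end of the first block of the arc. Follow the arc to its end. Then take a bridge to the reference trajectory of the second type, and follow it to $z$. The new trajectory lasts at least $n$, and its shifted cost is bounded above independently of $n$. Hence $h<+\infty$.
\end{proof}

The last lemma replaces the reparametrization of time.

\begin{lemma}\label{lem:time}
For every $M'$ there are $C$ and $T_*$ such that, if $T\ge T_*$, $s(T)\le M'$ and $0<\sigma\le\sqrt T/10$, then
\[
s(T\pm\sigma)\le s(T)+C\Big(\frac{\sigma}{\sqrt T}+\frac1T\Big).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be a $(1/T)$-optimal trajectory from $x$ to $z$ on $[0,T]$. By Lemma~\ref{lem:bounds}(ii), it is $R$-bounded, with $R$ depending only on $M'$. Set $m=\lceil\sigma\sqrt T\rceil$ and $\delta=\sigma/m\le T^{-1/2}$. Let $\mathcal I$ be the set of even integers in $[T/4,3T/4]$. For large $T$ we have $m\le T/5\le\#\mathcal I\le T$. Corollary~\ref{cor:key}(ii), with $n=\lfloor T/5\rfloor$, gives
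\begin{equation}\label{eq:shift}
\|\gamma(\cdot+\delta)-\gamma\|_{[k,k+1]}^2\le C/T\qquad(k\in\mathcal I).
\end{equation}

For $k\in\mathcal I$, we can shorten $\gamma$ by $\delta$ by replacing $\gamma|_{[k,k+1+\delta]}$ with a block having the same end states. We can lengthen it by $\delta$ by replacing $\gamma|_{[k+\delta,k+1]}$ with a block. The infima of the corresponding changes in $W$ are
\begin{align*}
c_k^-&=v\big(1,y(k),y(k+1+\delta)\big)-J(\gamma|_{[k,k+1+\delta]})+\delta\bar v,\\
c_k^+&=v\big(1,y(k+\delta),y(k+1)\big)-J(\gamma|_{[k+\delta,k+1]})-\delta\bar v .
\end{align*}
The two subtracted costs add up to $J(\gamma|_{[k,k+1]})+J(\gamma|_{[k+\delta,k+1+\delta]})$. For large $T$, \eqref{eq:shift} allows us to apply Lemma~\ref{lem:local}(ii) to these two blocks, with $(\theta_0,\theta_1)=(0,1)$. It gives
\[
c_k^-+c_k^+\le C/T .
\]

The modifications for different $k\in\mathcal I$ take place on disjoint intervals. Performing all the shortenings and using Lemma~\ref{lem:bounds}(i), we get $W(\gamma)+\sum_kc_k^-\ge-C_0$. Therefore
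\[
\sum_{k\in\mathcal I}c_k^+\le C':=C+C_0+|M'|+1 .
\]
The $m$ smallest of the numbers $c_k^+$ then add up to at most $mC'/\#\mathcal I\le5mC'/T$. Performing only these $m$ lengthenings, we find
\[
s(T+\sigma)\le s(T)+\frac1T+\frac{5C'(\sigma\sqrt T+1)}{T}.
\]
Exchanging the roles of $c_k^+$ and $c_k^-$ gives the same bound for $s(T-\sigma)$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}
In Steps 1 to 4 we assume that $\bar v<+\infty$.

\medskip
\noindent$\triangleright$ \textbf{Step 1: $s(T)\to h$.}
Choose trajectories $\gamma_j$ from $x$ to $z$, of durations $T_j\to+\infty$, such that $W(\gamma_j)\to h$. They are $R$-bounded for some $R$. By the definition of $h$, they are $\epsilon_j$-optimal with $\epsilon_j\to0$. Let $\eta$ and $L$ be given by Lemma~\ref{lem:local}, and fix $\rho\in(0,\eta]$.

By Corollary~\ref{cor:key}(i), there are $N$ closed subsets of $X$, of diameter at most $\rho$, whose union contains $y_j(t)$ for all large $j$ and all $t\in[T_j/2,3T_j/4]$. After passing to a subsequence, one of these sets, say $P$, is such that
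\[
I_j:=\{t\in[T_j/2,3T_j/4]\mid y_j(t)\in P\}
\]
has measure at least $T_j/(4N)$ for every $j\ge1$. We may also assume that $T_j\ge4$, that $W(\gamma_j)\le h+\rho$, and that $s(T)\ge h-\rho$ for all $T\ge T_j/2$.

Let $t,t'\in I_j$ with $t'-t\ge1$. Delete the interval $[t,t']$ from $\gamma_j$, and use $(M)$ to move the initial state of $\gamma_j|_{[t',T_j]}$ to $y_j(t)$. The resulting trajectory joins $x$ to $z$ and lasts at least $T_j/2$. Its shifted cost is thus at least $h-\rho$, which gives
\[
W(\gamma_j|_{[t,t']})\le(L+2)\rho .
\]
Now insert $\gamma_j|_{[t,t']}$ into $\gamma_1$ at a time of $I_1$, using $(M)$ at the two junctions. This shows that
\begin{equation}\label{eq:good}
s(T_1+\ell)\le h+3(L+1)\rho\qquad\text{for all }\ell\in D:=[1,+\infty)\cap\bigcup_{j\ge1}(I_j-I_j).
\end{equation}

The set $D$ has bounded gaps, by the classical argument for difference sets. Suppose that $[1,+\infty)\setminus D$ contains arbitrarily long intervals. Set $\ell_0=0$, and choose $\ell_{i+1}$ inductively so that $[\ell_{i+1}-\ell_i,\ell_{i+1}]\subset[1,+\infty)\setminus D$. Then $\ell_{i'}-\ell_i\in[1,+\infty)\setminus D$ whenever $i<i'$. The sets $I_j+\ell_i$, for $1\le i\le5N$, are therefore disjoint subsets of $[0,T_j+\ell_{5N}]$. Their total measure is at least $5T_j/4$, which is impossible for large $j$.

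Hence every large $T$ can be written $T=T_1+\ell+\sigma$, with $\ell\in D$ and with $\sigma\ge0$ bounded independently of $T$. By \eqref{eq:good} and Lemma~\ref{lem:time},
\[
\limsup_{T\to+\infty}s(T)\le h+3(L+1)\rho .
\]
Since $L$ does not depend on $\rho$, we conclude that $s(T)\to h$. In particular $s$ is bounded for large $T$, and Lemma~\ref{lem:time} gives $s(T+1)-s(T)=\mathrm{O}(T^{-1/2})$.

\medskip
\noindent$\triangleright$ \textbf{Step 2: the turnpike property.}
We prove (c) with the convention $\dist(\cdot,\emptyset)=+\infty$, so that (c) implies $\cA\neq\emptyset$. Suppose that (c) fails for some $\rho$. Then there are $(1/j)$-optimal trajectories $\gamma_j$ from $x$ to $z$ such that $\dist(y_j(t),\cA)>\rho$ on a set of measure at least $7j$. By Step 1, $W(\gamma_j)\to h$, so these trajectories are $R$-bounded for some $R$.

For $j\ge2$ we can choose $j$ times in this set, at mutual distance at least $2$, and at distance at least $j+1$ from both ends of the time interval. For each such time $t$, the block $\gamma_j(t+\cdot)$ belongs to $\cK(R,j)$, and
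\[
-C_0\le W(\gamma_j|_{[0,t]})\le W(\gamma_j)+C_0 .
\]
By Corollary~\ref{cor:key}(i) and the pigeonhole principle, we can select two of these times, $t_j<t_j'$, so that
\[
\|y_j(t_j)-y_j(t_j')\|\to0,\qquad W(\gamma_j|_{[t_j,t'_j]})\to0 .
\]
By the same corollary, $y_j(t_j)$ converges to some $a\in X$ along a subsequence. Applying $(M)$ to the parts of $\gamma_j$ before and after $t_j$ shows that $a\in\cR$. Applying it to both ends of $\gamma_j|_{[t_j,t'_j]}$ gives loops at $a$, of duration at least $2$, whose shifted costs tend to $0$. By Remark~\ref{rem:loops}, $a\in\cA$. This contradicts $\dist(y_j(t_j),\cA)>\rho$.

\medskip
\noindent$\triangleright$ \textbf{Step 3: compactness and regularity of $\cA$.}
Let $a\in\cA$ and $n\ge1$. Concatenating two long loops at $a$, we obtain a loop $\gamma_n$, defined on an interval containing $[-n,n+2]$, with $y_n(0)=a$ and $W(\gamma_n)\le1/n$. By \eqref{eq:loop} it is $(1/n)$-optimal. By Lemma~\ref{lem:bounds}(ii) it is $R$-bounded, with $R$ independent of $a$ and $n$. Corollary~\ref{cor:key}(i) then shows that $\cA$ is totally bounded.

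Let $a_j\in\cA$ converge to $a$. Apply $(M)$ to one end, or to both ends, of such loops at $a_j$. For large $j$, this yields trajectories from $a_j$ to $a$ and from $a$ to $a_j$, so $a\in\cR$. It also yields long loops at $a$ of arbitrarily small shifted cost. Thus $\cA$ is closed, and hence compact.

Suppose now that $B$ is bounded, and let $a\in\cA$. By Corollary~\ref{cor:key}(i), a subsequence of $\gamma_n|_{[0,1]}$ converges to a trajectory $(y,u)\in\cY_R$ with $y(0)=a$. By Corollary~\ref{cor:key}(ii), for $0<\delta<1$,
\[
\|y(\delta)-a\|+\|u(\cdot+\delta)-u\|_{L^2(0,1-\delta;U)}\le C\delta ,
\]
with $C$ independent of $a$. So $u$ is bounded in $H^1(0,1;U)$, and therefore in $C([0,1];U)$. The averages $a_\delta=\frac1\delta\int_0^\delta y\,dt$ tend to $a$ as $\delta\to0$, and
\[
Aa_\delta=\frac{y(\delta)-a}{\delta}-\frac1\delta\int_0^\delta\big(F(y)+Bu\big)\,dt\in X .
\]
Hence $a_\delta\in D(A)$ and $\limsup_{\delta\to0}\|Aa_\delta\|\le C+\max_{\cA}\|F\|$. The graph of $A$ is weakly closed, so $a\in D(A)$ with the same bound. This proves (a).

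\medskip
\noindent$\triangleright$ \textbf{Step 4: identification of $h$.}
Let $a\in\cA$. Between a trajectory from $x$ to $a$ and a trajectory from $a$ to $z$, we can insert an arbitrarily long loop of arbitrarily small shifted cost. Thus $h\le v_f(x,a)+v_b(z,a)$.

Conversely, let $\gamma_j$ be as in Step 1. By Steps 2 and 3, along a subsequence there are times $t_j\in[1,T_j-1]$ such that $y_j(t_j)$ converges to some $a\in\cA$. By $(M)$,
\[
v_f(x,a)+v_b(z,a)\le W(\gamma_j)+2L\|y_j(t_j)-a\|\longrightarrow h .
\]
Together with Step 1, this proves (b).

\medskip
\noindent$\triangleright$ \textbf{Conclusion.}
By \eqref{eq:loop}, $\bar v$ is at most the infimum in \eqref{eq:periodic}. In particular $\bar v$ is finite if there is a loop. If $\bar v$ is finite, then $\cA\ne\emptyset$, which gives the reverse inequality. This proves \eqref{eq:periodic} in all cases.

Finally, fix $M$. The $N$ types in the proof of Lemma~\ref{lem:bounds} depend on $M$ but not on $(x,z)$. Consider two pairs of end states, with values $\bar v_1,\bar v_2\le M$, for which the same types occur. The proof of Lemma~\ref{lem:bounds}(iii) produces arcs for the first pair, of arbitrarily large duration $\ell$ and of cost at most $\ell\bar v_1+1$. These arcs can be bridged to the reference trajectories of the second pair. Hence $\bar v_2\le\bar v_1$, and by symmetry $\bar v_1=\bar v_2$. So $\bar v$ takes at most $2^N$ values in $[0,M]$.
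\end{proof}

\begin{remark}\label{rem:diss}
Let $a\in\cA$. Then $v_f(x,a)$ is the infimum of $\liminf_j\int_0^{t_j}w\,dt$ over all solutions of \eqref{eq:sys} on $[0,+\infty)$ starting from $x$, and all sequences $t_j\to+\infty$ with $y(t_j)\to a$. For one inequality, follow a trajectory from $x$ to $a$ by infinitely many long loops of small total shifted cost. For the other, continue after time $t_j$ with a long loop at $a$ of small shifted cost, whose initial state has been moved to $y(t_j)$ by $(M)$. The same description holds for $v_b(z,a)$ on $(-\infty,0]$.

Suppose now that $(\bar y,\bar u)$ is a steady state with $\bar y\in\cR$, at which the problem is strictly dissipative. This means that, along all trajectories,
\[
S(y(0))+\int_0^T\big(f^0(y,u)-f^0(\bar y,\bar u)\big)\,dt\ge S(y(T))+\int_0^T\alpha(\|y-\bar y\|)\,dt ,
\]
for some $S:X\to\R$ and some continuous increasing function $\alpha$ with $\alpha(0)=0$. Then \eqref{eq:periodic} gives $\bar v=f^0(\bar y,\bar u)$. The loops $\gamma_n$ of Step 3 satisfy $\int\alpha(\|y_n-\bar y\|)\,dt\le1/n$, and they are equicontinuous for $\wk\cdot$. It follows that $\cA=\{\bar y\}$, and we recover the expansion \eqref{eq:old}.
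\end{remark}

\section{The semilinear wave equation}

Let $\Omega\subset\R^d$, with $d\le3$, be a smooth bounded domain with outer normal $\mathbf n$. Let $\omega\subset\Omega$ be an open set satisfying the \emph{multiplier condition}: for some $r_0\notin\overline\Omega$, the set $\omega$ contains all points of $\Omega$ within some fixed distance of
\[
\{r\in\partial\Omega\mid(r-r_0)\cdot\mathbf n(r)>0\}.
\]
We consider the system
\begin{equation}\label{eq:wave}
q_{tt}-\Delta q+f(q)=\mathbf 1_\omega u\quad\text{in }\Omega,\qquad q=0\quad\text{on }\partial\Omega,
\end{equation}
with state $y=(q,q_t)\in X=H^1_0(\Omega)\times L^2(\Omega)$, control $u\in U=L^2(\omega)$, and running cost
\begin{equation}\label{eq:wavecost}
f^0(y,u)=\int_\Omega\Big(|\nabla(q-q_d)|^2+\kappa\,q_t^2+G(q)\Big)+\nu\int_\omega u^2 .
\end{equation}

\begin{theorem}\label{thm:wave}
Let $\Omega$ and $\omega$ be as above, and let $q_d\in H^1_0(\Omega)$, $\kappa\ge0$ and $\nu>0$. Let $f,G\in C^2(\R)$ satisfy
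\[
|f''(s)|\le C(1+|s|),\qquad G\ge0,\qquad |G''(s)|\le C(1+s^2).
\]
Then $(A_1)$--$(A_4)$ hold. Consequently, for all $x,z\in X$, either $v(T,x,z)/T\to+\infty$, or statements (a), (b), (c) of Theorem~\ref{thm:main} hold, with $\cA$ bounded in $H^2(\Omega)\times H^1_0(\Omega)$.

If moreover $sf(s)\ge0$ for all $s$, then the second case occurs for all $x,z\in X$, and $\bar v$ and $\cA$ do not depend on $(x,z)$.
\end{theorem}

\begin{proof}
Fix $\tau>2\max_{r\in\overline\Omega}|r-r_0|$, and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The operator $A$ generates the unitary wave group, $B$ is bounded, and $F(q_0,q_1)=(0,-f(q_0))$. Since $H^1_0\subset L^6$, the map $F$ is of class $C^1$ and Lipschitz on bounded sets. By Rellich's theorem, $\wk{(q_0,q_1)}=\|q_0\|_5+\|q_1\|_{H^{-1}}$ is a weak norm. We use two known estimates, both with Dirichlet boundary conditions.
\begin{itemize}
\item Solutions of $\varphi_{tt}=\Delta\varphi$ satisfy $\|\varphi\|_{L^5(0,\tau;L^{10})}\le C\|(\varphi,\varphi_t)(0)\|_X$. For $d=3$ this is the Strichartz estimate of \cite{BLP}. For $d\le2$ it follows from the Sobolev embedding.
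\item If $\|b\|_{L^\infty(0,\tau;L^3)}\le K$, solutions of $\varphi_{tt}-\Delta\varphi+b\varphi=0$ satisfy
\begin{equation}\label{eq:obs}
\|(\varphi,\varphi_t)(0)\|_{L^2\times H^{-1}}\le C_K\|\varphi\|_{L^2((0,\tau)\times\omega)} .
\end{equation}
See \cite{LZ}, \cite{DZZ}, and also \cite[Appendix A]{LM}.
\end{itemize}

\noindent$\triangleright$ \textbf{Assumption $(A_1)$.}
By the first estimate and Duhamel's formula, the first component $q$ of the state of a path $\gamma$ satisfies $\|q\|_{L^5(0,\tau;L^{10})}\le C\|\gamma\|$. H\"older's inequality gives
\begin{align*}
\|f'(q)\varphi\|_2&\le C(1+\|q\|_{10}^2)\,\|\varphi\|_5,\\
\|(f'(q)-f'(\tilde q))\varphi\|_2&\le C(1+\|q\|_{10}+\|\tilde q\|_{10})\,\|q-\tilde q\|_5\,\|\varphi\|_5 .
\end{align*}
Squaring and integrating in time yields the two inequalities of $(A_1)$. The functional $q\mapsto\int_\Omega G(q)$ is of class $C^1$ on $L^4(\Omega)$, with a derivative that is Lipschitz on bounded sets. The other terms of $J$ are quadratic.

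\medskip
\noindent$\triangleright$ \textbf{Assumption $(A_2)$.}
Consider a trajectory on $[0,\tau]$ of cost at most $M$, and let the constants depend on $M$. Then $\int_0^\tau(\|\nabla q\|_2^2+\|u\|^2)\,dt\le C$. Let $Y_-$ and $Y_+$ be the minimum and the maximum of $1+\|y(t)\|$. We have
\begin{equation}\label{eq:cubic}
\|f(q)\|_2\le C(1+\|\nabla q\|_2^2)(1+\|y\|).
\end{equation}
Gronwall's lemma, applied in both time directions, therefore gives $Y_+\le CY_-$. Moreover,
\[
\max_t\|q\|_2^2\le\frac1\tau\int_0^\tau\|q\|_2^2\,dt+2\int_0^\tau\|q\|_2\|q_t\|_2\,dt\le CY_+ .
\]
Take $\chi\in C_c^\infty(0,\tau)$ with $\chi\ge0$ and $\int\chi=1$. Testing \eqref{eq:wave} against $\chi q$ gives
\[
\int_0^\tau\chi\|q_t\|_2^2\,dt=\int_0^\tau\Big(\tfrac12\chi''\|q\|_2^2+\chi\|\nabla q\|_2^2+\chi\,\langle f(q)-\mathbf 1_\omega u,q\rangle\Big)dt .
\]
By \eqref{eq:cubic}, the right-hand side is at most $CY_+^{3/2}$. Thus $Y_+^2\le CY_-^2\le CY_+^{3/2}$, so $Y_+$ is bounded. This bounds the trajectory in $\cY$. The sign of $f$ has not been used.

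\medskip
\noindent$\triangleright$ \textbf{Assumption $(A_3)$.}
Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$. There is $c>0$ such that, for all $\mu\ge\sqrt{\lambda_1}$ and all $a,b\in\R$,
\[
\int_0^\tau(a\cos\mu t+b\sin\mu t)^2dt\ge\frac12\Big(\tau-\frac{|\sin\mu\tau|}{\mu}\Big)(a^2+b^2)\ge c\,(a^2+b^2).
\]
Expanding in eigenfunctions and using Duhamel's formula, we deduce that
\[
\max_t\|(\varphi,\varphi_t)\|_X\le C\big(\|\nabla\varphi\|_{L^2((0,\tau)\times\Omega)}+\|\varphi_{tt}-\Delta\varphi\|_{L^2((0,\tau)\times\Omega)}\big).
\]
Apply this to the difference $\varphi$ of the displacements of two trajectories $\gamma_1,\gamma_2\in\cY_R$. By $(A_1)$, $\|F(y_1)-F(y_2)\|_{L^2(0,\tau;X)}\le C[\gamma_1-\gamma_2]$. Hence
\[
\|\gamma_1-\gamma_2\|^2\le C\big(Q+[\gamma_1-\gamma_2]^2\big),\qquad
Q:=\int_0^\tau\big(\|\nabla\varphi\|_2^2+\nu\|u_1-u_2\|^2\big)\,dt .
\]
The left-hand side of $(A_3)$ is at least $Q/2-C\max_t\|\varphi\|_4^2$, and $\max_t\|\varphi\|_4\le C[\gamma_1-\gamma_2]$. This proves $(A_3)$.

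\medskip
\noindent$\triangleright$ \textbf{Assumption $(A_4)$.}
Along the trajectories in $\cY_R$, the potential $b=f'(q)$ is bounded in $L^\infty(0,\tau;L^3)$. By duality and time reversal, \eqref{eq:obs} shows that the linearized system can be steered from $0$ to any state of $X$ in time $\tau$, with a constant depending only on $R$. Adding the uncontrolled solution with the prescribed source and initial state gives $(A_4)$.

\medskip
\noindent$\triangleright$ \textbf{The case $sf(s)\ge0$.}
It suffices to show that any two states are joined by a trajectory. Indeed, we then have $\cR=X$, the steady state $0$ provides a loop, and \eqref{eq:periodic} and \eqref{eq:aubry} do not involve $(x,z)$. Controllability results of this kind are classical (see \cite{DLZ}); here is a short argument.

Let $\mathcal E(y)=\frac12\|y\|^2+\int_\Omega\int_0^qf$. For $0<\delta\le1$, let $y^\delta$ be the solution of
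\[
q_{tt}-\Delta q+f(q)+\delta q_t=0
\]
starting from $x$. It stays in the bounded set $\{\mathcal E\le\mathcal E(x)\}$, as do the undamped solutions starting in that set. It also tends to $0$. Indeed, for small $\epsilon>0$ depending on $\delta$, the function $\mathcal E+\epsilon\langle q,q_t\rangle$ is comparable to $\|y\|^2$ on that set, and its time derivative is at most $-c\|y\|^2$.

By Gronwall's lemma, the undamped solution starting from $y^\delta(k\tau)$ is, after time $\tau$, within $C\delta$ of $y^\delta((k+1)\tau)$, with $C$ independent of $k$ and $\delta$. For small $\delta$, Lemma~\ref{lem:local}(i) therefore joins $y^\delta(k\tau)$ to $y^\delta((k+1)\tau)$ for every $k$. Applied to the zero trajectory, it joins $y^\delta(k\tau)$ to $0$ for large $k$. So every state can be steered to $0$. By time reversal, $0$ can be steered to every state.
\end{proof}

\begin{remark}\label{rem:nondiss}
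Theorem~\ref{thm:wave} includes problems that are dissipative at no steady state. Take $f=0$, $q_d=0$, $\kappa=0$ and $G(s)=K\cos^2s$, with $\lambda_1<K\le\nu\lambda_1^2$. A steady state satisfies $\|u\|\ge\lambda_1\|q\|_2$, and $G(s)\ge K-Ks^2$, so its cost is at least $K|\Omega|$. Let $e_1$ be a normalized first eigenfunction. The free oscillation $q=\epsilon\cos(\sqrt{\lambda_1}\,t)\,e_1$ has mean cost
\[
K|\Omega|-\tfrac12(K-\lambda_1)\epsilon^2+\mathrm{O}(\epsilon^4).
\]
Thus $\bar v$ is strictly smaller than the optimal static cost.
\end{remark}

The cost \eqref{eq:wavecost} may be far from convex in $q$. The next result shows that nonconvexity in the first derivatives of $q$ can destroy the expansion. In particular, $(A_3)$ cannot be replaced by strong convexity in the control.

\begin{proposition}\label{prop:fail}
Let $V\in C^\infty(\R)$ be even and nonnegative, equal to $s^2$ for large $|s|$, and zero exactly at $0$ and $\pm1$. Consider the string $q_{tt}-q_{rr}=u$ on $(0,1)$, with Dirichlet boundary conditions, $U=L^2(0,1)$, and
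\[
f^0(y,u)=\int_0^1\big(V(q_t+q_r)+V(q_t-q_r)+2u^2\big)\,dr .
\]
Then $(A_1)$, $(A_2)$ and $(A_4)$ hold. For the state $x=(0,1)$ there is $c>0$ such that
\[
v(T,x,x)\ge c\,\dist(T,2\mathbb Z)\quad\text{for all }T>0,\qquad v(2k,x,x)=0\quad\text{for }k=1,2,\dots
\]
Hence $v(T,x,x)$ has no expansion of the form $T\bar v+h+\mathrm{o}(1)$.
\end{proposition}

\begin{proof}
Assumption $(A_1)$ holds because $F=0$ and $V''$ is bounded. Assumption $(A_2)$ holds because $f^0\ge2\|y\|^2+2\|u\|^2-C$. Assumption $(A_4)$ was checked above.

Extend $q$ and $u$ to odd, $2$-periodic functions of $r$. Then $p=q_t-q_r$ solves $p_t+p_r=u$ on $\R/2\mathbb Z$, and
\[
f^0=\int_{\R/2\mathbb Z}\big(V(p)+u^2\big)\,dr .
\]
The state $x$ corresponds to the square wave $p_0$, equal to $1$ on $(0,1)$ and to $-1$ on $(-1,0)$. The free motion from $x$ has zero cost and period $2$, so $v(2k,x,x)=0$.

Consider now any trajectory from $x$ to $x$ on $[0,T]$. For almost every $r$, the function $\pi(t)=p(t,r+t)$ goes from $p_0(r)$ to $p_0(r+T)$ and satisfies $\dot\pi(t)=u(t,r+t)$. If its two end values differ, then
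\[
\int_0^T\big(V(\pi)+\dot\pi^2\big)\,dt\ge2\int_{-1}^1\sqrt{V(s)}\,ds .
\]
This happens for a set of $r$ of measure $2\dist(T,2\mathbb Z)$. Integrating in $r$ gives the lower bound, with $c=4\int_{-1}^1\sqrt{V(s)}\,ds$.
\end{proof}

\section{Conclusions}

For semilinear systems in Hilbert spaces satisfying $(A_1)$--$(A_4)$, the value function has a two-term expansion as soon as some trajectory between the prescribed states meets a steady state or a periodic trajectory. For this class, which includes cubic wave equations with arbitrary targets, this answers the question left open in \cite{ATZ}. It also clarifies the role of strict dissipativity: that property reduces the turnpike set to a point, but the second term exists without it.

We have no rate for the remainder $\mathrm{o}(1)$. Our proof also does not cover control constraints, wave tracking in the $L^2$ norm only, or control regions that satisfy only the geometric control condition.

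\end{document}
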